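\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\astar}{A$^*$}
\newcommand{\Open}{\ensuremath{\mathrm{OPEN}}}
\newcommand{\Closed}{\ensuremath{\mathrm{CLOSED}}}
\newcommand{\FIFO}{\ensuremath{\mathrm{FIFO}}}
\newcommand{\LIFO}{\ensuremath{\mathrm{LIFO}}}
\newcommand{\RAND}{\ensuremath{\mathrm{RANDOM}}}
\newcommand{\LEX}{\ensuremath{\mathrm{LEX}}}
\newcommand{\OPT}{\ensuremath{\mathrm{OPT}}}
\newcommand{\D}{\mathcal D}
\newcommand{\Goals}{\mathcal G}
\DeclareMathOperator{\Side}{Side}
\DeclareMathOperator{\peak}{peak}
\DeclareMathOperator{\key}{key}

\title{Worst-Case Expansion Counts of A* on a Fixed Domain:\\
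Linear, Quadratic, and Exponential Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical optimality theorem for A* counts only the compulsory states, those with $f<C^*$. We prove a worst-case version that also counts the final plateau. Fix a finite state space with positive costs and a consistent heuristic, and let the start state vary. Let $M$ be the largest number of compulsory states over all starts, $b$ the maximum branching factor, and $d$ the maximum length of an optimal solution. We show that A* with ties broken in lexicographic path order expands at most $d+(b-1)dM$ states. On every such domain, its worst case is therefore within a factor $bd$ of the worst case of every admissible forward search algorithm. No deterministic online tie-breaker improves the dependence on $d$.

None of the nine standard tie-breaking strategies has this guarantee. The three low-$h$ strategies satisfy a bound quadratic in $M$, and quadratic growth is unavoidable for every online strategy that ignores discarded duplicates. The other six can require exponentially many expansions when $M=O(d)$. For weighted A* with any weight above one, an analogous linear bound holds for distinct expansions if states are reopened. Without reopening, it fails for every online tie-breaker.
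\end{abstract}

\section{Introduction}\label{sec:introduction}

With a consistent heuristic, \astar{} \citep{hart1968} expands every state whose value $f=g+h$ is below the optimal solution cost $C^*$, and so does every other admissible forward search algorithm \citep{dechter1985}. This is the usual sense in which \astar{} is optimal. It leaves out the \emph{final plateau} $f=C^*$, where the expansions depend on tie-breaking and can account for most of the search \citep{asai2017}.

On a single instance, little can be guaranteed about this part of the search. \citet{correa2018} give an expansion-minimal tie-breaker, but it uses exact remaining costs. \citet{fukunaga2026} shows that each of nine standard strategies loses to each of the others by an unbounded margin on some instance. He asks for structural conditions under which such gaps are bounded, and for an analysis of heuristic weights above one.

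Our starting point is the grid example in that paper, where an unlucky strategy exhausts a cul-de-sac on the final plateau. If the search is started at the entrance of the cul-de-sac instead, every state in it becomes compulsory. The work that tie-breaking wastes on one instance is thus unavoidable on another instance of the same domain. We ask how far this is true in general.

We fix a finite graph with positive costs, its goals, and a consistent heuristic, and measure each strategy by its worst case over all start states. Let $M$ be the largest number of compulsory states from any start, $b$ the maximum branching factor, and $d$ the maximum number of edges in an optimal solution. The best worst case attainable by an admissible forward algorithm lies between $M$ and $M+d$. We make three contributions, the first two of which are summarized in Table~\ref{tab:summary}.

The first contribution is an optimality theorem that counts all expansions. Let \LEX{} break ties by the lexicographic order of cheapest paths. Every state that \LEX{} expands either lies on one optimal solution path or is compulsory from a successor of a state on that path. Hence \LEX{} is worst-case optimal up to a factor $bd$ on every domain in our model. No assumption is made on the accuracy of the heuristic or on a distribution of instances. A factor of order $d$ is necessary for deterministic online strategies, and a factor of order $d/\log d$ for randomized ones.

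The second contribution classifies the nine standard strategies. Although they are incomparable instance by instance, their worst cases fall into two classes. The low-$h$ strategies are at most quadratic in $M$, and the other six can be exponential in $M+d$. The quadratic bound cannot be improved by a better final tie-breaker: it is tight for the whole class of online strategies that ignore discarded duplicates. \LEX{} does better by using the equal-cost duplicates that \astar{} normally throws away.

The third contribution concerns weighted \astar{} with weight $\alpha>1$. With reopening, the worst-case number of distinct states expanded by \LEX{} is at most that of any other tie-breaker, times $b$ and a bound on the solution length. Without reopening, every online tie-breaker is exponentially worse than \FIFO{} or \LIFO{} on some domain.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lll@{}}
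\toprule
Strategy & On every domain & On some domains\\
\midrule
\LEX & at most $d+(b-1)dM$ & $\Omega(dM)$\\
$[h,\FIFO]$, $[h,\LIFO]$, $[h,\RAND]$ & at most $(M+d)(1+bM)$ & $\Omega(M^2)$, with $d=O(\log M)$\\
The other six standard strategies & --- & $2^{\Omega(d)}$, with $M<d$\\
\bottomrule
\end{tabular}
\caption{Expected expansions from the worst start state, for positive costs and a consistent heuristic. The lower bounds use undirected graphs of degree at most four. The first and third have unit costs. With unit costs, the second becomes $\Omega(M^2/\log M)$.}
\label{tab:summary}
\end{table}

\section{Preliminaries and Previous Expansion Bounds}\label{sec:model}

We use the search conventions of \citet{fukunaga2026}, but separate the start state from the rest of the instance.

\subsection{Search model}

A \emph{domain} $\D=(V,A,c,\Goals,h)$ consists of a finite directed graph with a fixed successor order, costs $c:A\to\mathbb R_{>0}$, a goal set $\Goals$, and a heuristic $h:V\to\mathbb R_{\geq0}$. The heuristic is zero at goals and consistent: $h(u)\leq c(u,v)+h(v)$ on every edge. An undirected edge stands for two opposite edges of equal cost.

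Write $\delta(u,v)$ for the least cost of a path from $u$ to $v$, and $h^*(u)$ for the least cost from $u$ to a goal. Either may be infinite. We assume that some non-goal can reach a goal. Let $b\geq2$ bound the out-degrees, and let $d$ be the largest number of edges on an optimal solution path from any state.

An instance is a domain together with a start $s\notin\Goals$, and $C^*=h^*(s)$. The states of minimum $f$ in \Open{} are \emph{eligible}. \astar{} stops if a goal is eligible or if \Open{} is empty. Otherwise a tie-breaker chooses an eligible state to expand. A strictly cheaper path to an open state changes its $g$-value and parent but not its insertion timestamp. All other duplicates are \emph{discarded}.

We use the following standard consequences of consistency \citep{hart1968,dechter1985}. Each state $v$ is expanded at most once, with $g(v)=\delta(s,v)$ and $f(v)\leq C^*$. The selected $f$-values are nondecreasing. If an unexpanded state follows an expanded state on a shortest path from $s$, then it is in \Open{} with its optimal $g$-value.

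\subsection{Tie-breaking and comparisons}

The nine \emph{standard} strategies are $\sigma$, $[h,\sigma]$, and $[-h,\sigma]$ for $\sigma\in\{\FIFO,\LIFO,\RAND\}$. The rules \FIFO{}, \LIFO{}, and \RAND{} choose the oldest, the newest, and a uniformly random state. The low-$h$ strategy $[h,\sigma]$ applies $\sigma$ to the eligible states of least $h$. The high-$h$ strategy $[-h,\sigma]$ applies it to those of greatest $h$.

A strategy is \emph{online} if it is a single rule for all domains whose choices depend only on its random bits and on what the search has revealed: states, edges, costs, heuristic values, and goal status. An online strategy is \emph{duplicate-blind} if its choices depend only on its random bits and on the history of \Open{} and \Closed{}, including state identities, $g$- and $h$-values, parents, and timestamps. Such a strategy may use unlimited time and memory, but it is not told about discarded duplicates. All nine standard strategies are duplicate-blind.

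Let $E_\tau(s)$ be the set of states that strategy $\tau$ expands from $s$, and define
\[
 X_\tau(s)=|E_\tau(s)|,\qquad
 W_\tau(\D)=\max_{s\notin\Goals}\mathbb E[X_\tau(s)].
\]
The expectation is over the strategy's random choices.

We compare $W_\tau$ with a larger class of algorithms. An \emph{admissible forward algorithm} learns about its instance only by expanding generated states. On every instance of every domain, it returns an optimal solution or correctly reports that none exists. It may be randomized, and it may be tuned to perform well on one particular domain. Let $\OPT(\D)$ be the infimum, over such algorithms, of the maximum expected expansion count over the starts of $\D$.

\subsection{Compulsory expansions}

The \emph{compulsory set} of a state $s$, and its largest size, are
\[
 S_<(s)=\{v\notin\Goals:\delta(s,v)+h(v)<h^*(s)\},\qquad
 M=\max_{s\in V}|S_<(s)|.
\]
If $h(s)=h^*(s)$, consistency makes $S_<(s)$ empty. If $s$ is unsolvable, then $S_<(s)$ is the set of states reachable from $s$, and every strategy expands exactly this set. Our upper bounds therefore need proof only for solvable starts.

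\begin{proposition}[Classical bounds; after \citet{dechter1985}]\label{prop:opt}
Every admissible forward algorithm started at $s$ expands all of $S_<(s)$. Moreover,
\[
 \max\{1,M\}\leq\OPT(\D)\leq M+d.
\]
\end{proposition}

\begin{proof}
Suppose a run does not expand some $v\in S_<(s)$. Choose $\varepsilon>0$ with $\delta(s,v)+h(v)+\varepsilon<h^*(s)$, and add an edge of cost $h(v)+\varepsilon$ from $v$ to a new goal. The heuristic remains consistent and the run is unchanged, but its answer is now wrong. No algorithm can answer without expanding $s$, so the lower bound follows.

For the upper bound, run \astar{} with a tie-breaker that stores an optimal solution path for each start of $\D$ and prefers the states on it. At $f=C^*$, the first unexpanded state on that path is always eligible. Thus at most $d$ states outside $S_<(s)$ are expanded.
\end{proof}

The next lemma relates the compulsory sets of different starts.

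\begin{lemma}[Change of start]\label{lem:start}
Let $v$ be a non-goal.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that \astar{} expands $v$ from a solvable start $s$, and that $w$ lies on a shortest path from $s$ to $v$. Then $v\in S_<(w)$ unless
\[
 \delta(s,v)+h(v)=C^*=\delta(s,w)+h^*(w).
\]
\item If $v\in S_<(w)$ and every path from $w$ to $v$ passes through $x$, then $v\in S_<(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i),
\[
 \delta(s,w)+\delta(w,v)+h(v)\leq C^*\leq\delta(s,w)+h^*(w).
\]
If either inequality is strict, subtracting $\delta(s,w)$ gives $v\in S_<(w)$. In (ii), subtract $\delta(w,x)$ from
\[
 \delta(w,x)+\delta(x,v)+h(v)<h^*(w)\leq\delta(w,x)+h^*(x).\qedhere
\]
\end{proof}

\section{A Linear Bound for Lexicographic Tie-Breaking}\label{sec:lex}

By Lemma~\ref{lem:start}, each step off the optimal solution paths leads to at most $M$ expansions. There can be exponentially many optimal paths, however, and so exponentially many places to step off. The strategy of this section charges all of its work to a single path.

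\subsection{The strategy}

Encode a path from $s$ by the positions of its edges in the successor lists. Let $\prec$ be the lexicographic order on these sequences, with a path preceding its extensions. Since costs are positive, two distinct paths of equal cost are never prefixes of one another. Consequently, if $P$ and $P'$ have the same cost and the same last state, then for every continuation $Q$,
\begin{equation}\label{eq:extend}
 P\prec P'\quad\Longrightarrow\quad PQ\prec P'Q.
\end{equation}

The strategy \LEX{} keeps a \emph{label} $\lambda(v)$ for each generated state $v$. The label is a path from $s$ to $v$ of cost $g(v)$, and $\lambda(s)$ has no edges. Expanding $u$ \emph{offers} each successor $v$ the pair
\[
 \bigl(g(u)+c(u,v),\ \lambda(u)v\bigr).
\]
The offer replaces $(g(v),\lambda(v))$ if $v$ is new or if the offer is smaller, comparing first by cost and then by $\prec$. An equal-cost duplicate can therefore change a label. Among the eligible states, \LEX{} selects the one whose label is $\prec$-first.

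Let $P(v)$ be the $\prec$-first shortest path from $s$ to $v$.

\begin{lemma}[Labels at expansion]\label{lem:labels}
Whenever \LEX{} expands a state $v$, its label is $P(v)$.
\end{lemma}

\begin{proof}
By \eqref{eq:extend}, the prefix of $P(v)$ ending at a state $x$ is $P(x)$. We use induction on the expansions. When $v$ is selected, let $y$ be the first unexpanded state on $P(v)$. Either $y=s$, or its predecessor offered it $P(y)$. No smaller offer exists, so $\lambda(y)=P(y)$. Consistency gives $f(y)\leq f(v)$, so $y$ is eligible. Since $\lambda(v)$ is a shortest path,
\[
 \lambda(y)=P(y)\preceq P(v)\preceq\lambda(v).
\]
The selection of $v$ forces equality throughout.
\end{proof}

The labels need not be stored as explicit paths. Keep one list item per offered label, sorted by $\prec$. When $u$ is expanded, no proper extension of $\lambda(u)$ is yet in the list, so its one-edge extensions go directly after it. An order-maintenance structure \citep{dietz1987} supports each insertion and comparison in constant time, with constant space per generated edge.

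\subsection{Worst-case optimality}

For a solution path $\pi$, let $\Side(\pi)$ be the set of states $w$ such that some non-goal $u$ on $\pi$ has an edge $(u,w)$ that is not an edge of $\pi$.

\begin{theorem}[Linear bound]\label{thm:lex}
Consider any domain with positive costs and a consistent heuristic. Let $s$ be solvable, and let $\pi$ be the $\prec$-first optimal solution path from $s$. Then
\begin{equation}\label{eq:cover}
 E_{\LEX}(s)\subseteq(\pi\setminus\Goals)\cup\bigcup_{w\in\Side(\pi)}S_<(w).
\end{equation}
Consequently,
\[
 W_{\LEX}(\D)\leq d+(b-1)dM\leq bd\cdot\OPT(\D).
\]
\end{theorem}

\begin{proof}
Let $v$ be an expanded state that is not on $\pi$. The path $P(v)$ is not a prefix of $\pi$. It does not extend $\pi$ either, since its cost is at most $C^*$. It therefore first leaves $\pi$ along an edge $(u,w)$ with $w\in\Side(\pi)$.

Suppose that $v\notin S_<(w)$. Lemma~\ref{lem:start}(i) gives $f(v)=C^*$ and $\delta(s,w)+h^*(w)=C^*$. The prefix of $P(v)$ ending at $w$ thus extends to an optimal solution path. This solution comes after $\pi$, so $(u,w)$ comes after the edge of $\pi$ in the successor order at $u$. Hence every prefix of $\pi$ precedes $P(v)$.

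When $v$ is selected, let $y$ be the first unexpanded state on $\pi$. By \eqref{eq:extend}, the prefix of $\pi$ ending at any state $x$ is $P(x)$. By Lemma~\ref{lem:labels}, $y$ is therefore open with a prefix of $\pi$ as its label, while $\lambda(v)=P(v)$. Also $f(y)\leq C^*=f(v)$, so $y$ is eligible. If $y$ is a goal, the search stops. Otherwise \LEX{} prefers $y$ to $v$. Both cases contradict the selection of $v$, which proves \eqref{eq:cover}.

The path $\pi$ has at most $d$ non-goals, and $|\Side(\pi)|\leq(b-1)d$. Proposition~\ref{prop:opt} gives the last inequality.
\end{proof}

The theorem limits the harm that a more accurate heuristic can do. It also shows that, in undirected unit-cost domains, the factor $d$ disappears from bounds that grow exponentially with the solution cost.

\begin{corollary}[Heuristic accuracy and growth rates]\label{cor:growth}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
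\item Let $\D'$ be a domain obtained from $\D$ by replacing $h$ with a consistent heuristic $h'\geq h$. Then $W_{\LEX}(\D')\leq bd\cdot W_\tau(\D)$ for every strategy $\tau$.
\item Let $\D$ be connected and undirected, with unit costs. If $|S_<(w)|\leq K\beta^{h^*(w)}$ for all $w$, where $\beta>1$, then every start satisfies
\[
 X_{\LEX}(s)\leq C^*+\frac{(b-1)\beta^2}{\beta-1}\,K\beta^{C^*}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), raising the heuristic shrinks every compulsory set, and $W_\tau(\D)\geq\max\{1,M\}$. For (ii), every neighbor $w$ of the state at depth $i$ on $\pi$ has $h^*(w)\leq C^*-i+1$. Sum the resulting bounds in \eqref{eq:cover} over $0\leq i<C^*$.
\end{proof}

\paragraph{Scope of the guarantee.}
Theorem~\ref{thm:lex} compares worst cases over all starts, including unsolvable ones if the domain has dead ends. It does not say that \LEX{} is better on a given instance. The guarantee can, however, be added to any online strategy $\tau$. After expanding $S_<(s)$, simulate both $\tau$ and \LEX{} on the stored graph, and let them take turns naming a state that has not yet been expanded. Each named state is eligible, and the search stops no later than either simulation. The total is at most $2\min\{X_\tau(s),X_{\LEX}(s)\}$.

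\subsection{The dependence on solution length}

\begin{theorem}[Lower bounds for online strategies]\label{thm:online}
The following hold on undirected unit-cost trees with $b=3$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every deterministic online strategy $\tau$ and all integers $1\leq k\leq m<2^k$, there is a domain with $2k\leq d\leq4k$, $M\leq2m+1$, and $W_\tau\geq km$. In particular, $W_\tau\geq(d/28)\OPT$.
\item For every randomized online strategy $\tau$, there are domains with arbitrarily large $d$ on which $W_\tau=\Omega(d/\log d)\cdot\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both constructions are trees rooted at $s$, with one goal and with $h(v)=C^*-\operatorname{depth}(v)$. The heuristic is perfect on the solution path from $s$, so the states on this path have empty compulsory sets. By Lemma~\ref{lem:start}(ii), $M$ is at most the size of the largest component left when the path is deleted.

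(i) Set $C^*=2k$. An adversary answers expansions as if the graph were a complete binary tree of depth $2k-1$, and plays $k$ rounds. Let $u_0=s$. Round $j$ ends as soon as the subtree of one child of $u_{j-1}$ contains $m$ expanded states. The adversary then freezes that subtree by declaring its generated but unexpanded states to be leaves. The other child becomes $u_j$. By induction, its subtree contains fewer than $m$ expanded states at that moment.

Every round ends, because no goal is revealed and the complete subtree of each child has $2^{2k-j}-1\geq m$ states. After round $k$, the subtree of $u_k$ still contains a generated but unexpanded state. Attach a path from this state to a goal at depth $2k$, and make all other generated but unexpanded states leaves.

The resulting domain agrees with all previous answers. The strategy has expanded $m$ states in each of $k$ disjoint frozen subtrees. Each component off the solution path has at most $2m+1$ states, and $2k\leq d\leq4k$. Finally, $\OPT\leq2m+1+4k\leq7m$.

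(ii) Take $k=\lceil2^n/n\rceil$ complete binary trees of depth $n$, the first rooted at $s$. In each, choose a leaf uniformly and independently. Join it to the root of the next tree or, for the last tree, to the goal. Then $M<2^n$ and $d=\Theta(2^n)$, so $\OPT=O(2^n)$. The chosen leaf cannot be distinguished from the other unexpanded leaves of its tree. The strategy therefore expands at least $2^{n-1}$ leaves per tree in expectation. For some choice of leaves, $W_\tau\geq k2^{n-1}=\Omega(4^n/n)$.
\end{proof}

\section{Standard Strategies Are Quadratic or Exponential}\label{sec:standard}

This section shows that none of the nine standard strategies satisfies the bound of Theorem~\ref{thm:lex}.

\subsection{\texorpdfstring{Low-$h$}{Low-h} is at most quadratic}

\begin{theorem}[Quadratic bound for low-$h$]\label{thm:lowh}
On every domain with positive costs and a consistent heuristic, for every start, final tie-breaker $\sigma$, and random outcome,
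\[
 X_{[h,\sigma]}(s)\leq(M+d)(1+bM).
\]
\end{theorem}

\begin{proof}
Let $s$ be solvable, and call $u$ \emph{useful} if $\delta(s,u)+h^*(u)=C^*$. Suppose that the run expands $U$ useful states. If an expanded state $v$ is not useful, let $w$ be the first state that is not useful on its parent chain from $s$. Then $w$ is a successor of an expanded useful state, and $v\in S_<(w)$ by Lemma~\ref{lem:start}(i). The run therefore has at most $U(1+bM)$ expansions. It remains to show that $U\leq M+d$.

At most $M$ states are expanded with $f<C^*$. Let $u$ be a useful state expanded with $f=C^*$, and fix an optimal solution path through $u$. At every later selection, the first unexpanded state $y$ after $u$ on this path is open with $f(y)=C^*$. It is eligible, and positive costs give $h(y)<h(u)$. Every state expanded after $u$ therefore has a smaller heuristic value than $u$.

No such state was eligible when low-$h$ selected $u$. Its final $g$-value and parent were thus assigned during the expansion of $u$ or later. By induction, every state expanded after $u$ has $u$ on its parent chain. Hence all useful states expanded at $f=C^*$ lie on the parent chain of the last one. This chain is a proper prefix of an optimal solution path, so it has at most $d$ states.
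\end{proof}

\subsection{Ignoring duplicates forces quadratic growth}

In the next construction, one edge places many compulsory states on optimal paths, which keeps $M$ small. The same edge shows where the plateau should be entered. A duplicate-blind strategy never learns of it.

\begin{theorem}[Quadratic lower bound]\label{thm:blind}
For every duplicate-blind strategy $\tau$, deterministic or randomized, there are connected undirected domains with integer costs, $b=4$, arbitrarily large $M$, and $d=O(\log M)$, on which $W_\tau=\Omega(M^2)$. With unit costs, the same holds with $W_\tau=\Omega(M^2/\log M)$. In both cases $\OPT=O(M)$ and $W_{\LEX}=O(M\log M)$.
\end{theorem}

\begin{proof}
\emph{Construction.} Let $n\geq2$ and $N=2^n$. Each state has a level $\ell(v)$, and each edge joins states whose levels differ by its cost. Edges have unit cost unless stated otherwise.
\begin{itemize}[leftmargin=*]
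\item A complete binary tree $T$ has root $s$ at level $0$ and leaves $x_1,\ldots,x_N$ at level $n$.
\item A second complete binary tree $R$ has the same leaves and a root $\rho$ at level $2n$.
\item A \emph{link} of cost $n+1$ joins each $x_i$ to a new state $z_i$ at level $2n+1$. In the integer-cost version, a link is a single edge. In the unit-cost version, it is a path with $n$ inner states.
\end{itemize}
Let the \emph{core} $K$ consist of the states of $T$ and $R$ and the inner states of the links. Thus $|K|=3N-2$ in the first version and $|K|=(n+3)N-2$ in the second.

Let $m$ be the least integer with $2^m\geq|K|$, and put $C=2n+m+2$. Make each $z_i$ the root of a complete binary tree $Z_i$ of depth $m$, with leaves at level $C-1$. For a leaf $t$ of a tree $Z_j$, the domain $\D_t$ has two further edges, placed last in the successor lists. One joins $\rho$ to $z_j$. The other joins $t$ to the unique goal $G$, at level $C$.

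Set $h(v)=C-\ell(v)-e(v)$, where
\[
 e(v)=\begin{cases}
 2&\text{on $T$ and on the inner states of links},\\
 1&\text{on the non-leaf states of $R$},\\
 0&\text{on the trees $Z_i$ and at $G$}.
 \end{cases}
\]
Along an edge toward the higher level, $e$ decreases by $0$, $1$, or $2$. So $h$ changes by at most the cost of the edge and is consistent. It is positive at non-goals. From $s$ we have $\delta(s,v)=\ell(v)$ and $C^*=C$, so $S_<(s)=K$. Also $d\leq2C=O(n)$.

\emph{The compulsory sets are small.} Every $x_i$ reaches $G$ through $R$ and $Z_j$, so $h^*(x_i)=C-n$. For $v\in Z_i$ we also have $\delta(x_i,v)+h(v)=C-n$. Hence $S_<(x_i)\cap Z_i=\emptyset$.

Now let $i\neq j$, and let $w$ be neither in $Z_i$ nor an inner state of its link. Every path from $w$ to $Z_i$ passes through $x_i$, so $S_<(w)\cap Z_i=\emptyset$ by Lemma~\ref{lem:start}(ii). Each compulsory set therefore meets at most one of these trees other than $Z_j$. Since $|Z_i|<4|K|$,
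\[
 |K|\leq M\leq9|K|.
\]

\emph{The strategy must guess $t$.} Started at $s$, \astar{} first expands $T$ and the inner states of the links, at $f=C-2$. This generates every $z_i$ with its optimal $g$-value. It then expands the rest of $R$, at $f=C-1$. The edge between $\rho$ and $z_j$ therefore produces only discarded duplicates, in both directions.

Fix the random outcome. For any two leaves $t$ and $t'$, the runs on $\D_t$ and $\D_{t'}$ make the same selections until one of $t,t'$ has been selected. The strategy thus tries the $N2^m$ leaves in an order that does not depend on $t$, and it cannot stop before it expands $t$. Averaging over $t$ and over the random outcome, some $\D_t$ satisfies
\[
 W_\tau(\D_t)\geq N2^m/2\geq NM/18.
\]
In the first version $N=\Theta(M)$, and in the second $N=\Theta(M/\log M)$. The bounds on \OPT{} and $W_{\LEX}$ follow from Proposition~\ref{prop:opt} and Theorem~\ref{thm:lex}.
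\end{proof}

Theorems~\ref{thm:lowh} and~\ref{thm:blind} give a worst-case justification of the customary low-$h$ rule: its exponent of $M$ is the smallest that a duplicate-blind strategy can have.

\subsection{The other six strategies can be exponential}

It is well known that breadth-first tie-breaking can be slow even under a perfect heuristic. A small addition to such an example covers all six remaining strategies.

\begin{theorem}[Exponential lower bound]\label{thm:six}
For every $n\geq6$, there is a connected undirected unit-cost domain with $b=3$, $d=2n+5$, and $M\leq2n+4$ on which
\[
 W_\tau\geq2^{n+1}-1
\]
for \FIFO{}, \LIFO{}, and every high-$h$ strategy, and
\[
 W_{\RAND}\geq\tfrac56\bigl(\lfloor2^{n/3}\rfloor-3\bigr).
\]
Here \FIFO{} and \LIFO{} use first-insertion timestamps, as in Section~\ref{sec:model}.
\end{theorem}

\begin{proof}
Form a \emph{diamond} by identifying the leaves of two complete binary trees of depth $n$, an upper tree with root $r$ and a lower tree with root $r'$. Add a path $r',z,y,G$ to the unique goal $G$. On these states, let $h$ be the distance to $G$, so that $h(z)=2$ and $h(r)=2n+3$.

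Add a path $s,p,r$ with $h(s)=h(p)=2n+3$. Also add a path $s=a_0,a_1,\ldots,a_{2n+2},z$ with $h(a_i)=2n+3-i$. The heuristic is consistent, and it remains perfect outside the $2n+4$ states $p,a_0,\ldots,a_{2n+2}$. By the triangle inequality, a state with a perfect heuristic value belongs to no compulsory set. Thus $M\leq2n+4$, and $d=h^*(s)=2n+5$.

Start \LIFO{} at $s$. It first expands the $a_i$, at $f=C^*-2$, and inserts $z$ with $f=C^*$. It then expands $p$ and inserts $r$ with $f=C^*$. Every state of the diamond therefore receives a later timestamp than $z$. While some state of the diamond is unexpanded, the first unexpanded state on a descending path from $r$ to it is eligible. Hence \LIFO{} expands the whole diamond before $z$.

Start the other strategies at $r$. The state $p$ is then never eligible. Both \FIFO{} and high-$h$ expand the upper tree level by level, and finish it before expanding any state below it.

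For \RAND{}, we use the standard potential for the height of a random binary tree. Until a leaf of the upper tree is generated, there are $t+1$ eligible states after $t$ expansions. Let $\Phi_t$ be the sum of $2^{\operatorname{depth}(v)}$ over these states, held constant after the first leaf is generated. Expanding a state at depth $j$ adds $3\cdot2^j$ to the sum. Since $\Phi_0=1$,
\[
 \mathbb E[\Phi_t]\leq\prod_{i=1}^{t}\Bigl(1+\frac3i\Bigr)
 =\binom{t+3}{3}\leq\frac{(t+3)^3}{6}.
\]
Once a leaf is generated, $\Phi_t\geq2^n$. For $t=\lfloor2^{n/3}\rfloor-3$, Markov's inequality shows that this happens within $t$ expansions with probability at most $1/6$.
\end{proof}

On this domain, $\OPT=O(n)$, and \LEX{} and all low-$h$ strategies expand $O(n^2)$ states from every start.

\section{Heuristic Weights above One}\label{sec:weighted}

Fix $\alpha>1$ and order \Open{} by $f_\alpha=g+\alpha h$ \citep{pohl1970}, again stopping when a goal is eligible. A closed state may now be reached by a cheaper path. Search \emph{with reopening} returns that state to \Open{}, while search \emph{without reopening} discards the path. Since $f_\alpha$ can decrease along a path, ties can affect the expanded set throughout the search.

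\subsection{A linear bound with reopening}

For a path $Q$ with cost $c(Q)$ and last state $v$, put $f_\alpha(Q)=c(Q)+\alpha h(v)$. Let $\peak(Q)$ be the largest $f_\alpha$-value of a prefix of $Q$. Let $\mu(w)$ be the least peak of a path from $w$ to a goal, or $\infty$ if there is none. Define
\[
 K_\alpha(w)=\{v\notin\Goals:\text{some path $Q$ from $w$ to $v$ has }\peak(Q)<\mu(w)\},
\]
and $M_\alpha=\max_w|K_\alpha(w)|$. At $\alpha=1$, this definition gives $S_<(w)$.

\begin{lemma}[Compulsory states; after \citet{dechter1985}]\label{lem:weighted}
With reopening, every run from $w$ expands every state of $K_\alpha(w)$.
\end{lemma}

\begin{proof}
Suppose that $v\in K_\alpha(w)$ is never expanded, and let $Q$ be a path witnessing its membership. At any selection, consider the first state on $Q$ that has not been expanded with $g$ at most the cost of its prefix of $Q$. This state is open with $g$ at most that cost. So \Open{} never empties, and every selection has $f_\alpha<\mu(w)$. The run thus ends by selecting a goal. Tracing back the expansions that produced this goal's $g$-value gives a solution path with peak below $\mu(w)$, a contradiction.
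\end{proof}

We extend \LEX{} by an auxiliary process. This process selects the open state whose label $P$ has the least
\[
 \key(P)=(f_\alpha(P),P),
\]
and stops when it selects a goal. It reopens a state whenever the pair $(g,\lambda)$ of that state decreases. Labels are simple paths, so the process terminates.

A re-expansion at an unchanged $g$-value changes only labels, and can be carried out on stored edges. Omitting these steps leaves a valid expansion order for weighted \astar{} with reopening, which goal preference can only shorten. This defines an online tie-breaker, which we again call \LEX{}.

Let $Y_\tau(s)$ be the number of distinct states expanded from $s$. Let $c_{\min}$ be the least edge cost, and put
\[
 d_\alpha=\frac{\alpha}{c_{\min}}\max\{h^*(s):h^*(s)<\infty\}.
\]
With unit costs, $d_\alpha=\alpha d$.

\begin{theorem}[Linear bound with reopening]\label{thm:weighted}
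For weighted \astar{} with reopening, on every domain, for every $\alpha>1$ and every tie-breaker $\tau$, online or not,
\[
 \max_s Y_{\LEX}(s)\leq d_\alpha+(b-1)d_\alpha M_\alpha
 \leq b\,d_\alpha\max_s\mathbb E[Y_\tau(s)].
\]
\end{theorem}

\begin{proof}
The second inequality follows from Lemma~\ref{lem:weighted}. An unsolvable start $s$ expands exactly $K_\alpha(s)$, so let $s$ be solvable.

Run the auxiliary process, and let $\pi$ be the label of the selected goal, with prefixes $\pi_0,\ldots,\pi_k$. Some state on an optimal solution path is always open with its optimal $g$-value, so every selection has $f_\alpha\leq\alpha C^*$. Hence $k\leq d_\alpha$. It suffices to show that every expanded state off $\pi$ lies in $K_\alpha(w)$ for some $w\in\Side(\pi)$.

Let $v$ be such a state, expanded with label $P$. Let $\pi_i$ be the longest common prefix of $P$ and $\pi$. Then $i<k$, and $P$ continues from $\pi_i$ to some $w\in\Side(\pi)$. Among the prefixes of $P$ with more than $i$ edges, let $P^+$ have the largest key. Define $\pi^+$ in the same way for $\pi$. Every proper prefix of a selected label was selected earlier, so both $P^+$ and $\pi^+$ are selected, after $\pi_i$.

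When $P^+$ is selected, let $\pi_j$ be the first prefix of $\pi$ that has not yet been selected. Then $j>i$. This prefix has already been offered and will be selected later. Since pairs only decrease, it is the current label of an open state. Therefore
\begin{equation}\label{eq:keys}
 \key(P^+)<\key(\pi_j)\leq\key(\pi^+).
\end{equation}

Suppose that $v\notin K_\alpha(w)$. The part of $P$ from $w$ to $v$ then has peak at least $\mu(w)$. Replace it by a path from $w$ to a goal with peak $\mu(w)$, and call the resulting path from $s$ to a goal $Q$. Every prefix $R$ of $Q$ with more than $i$ edges satisfies
\[
 f_\alpha(R)\leq f_\alpha(P^+)\leq f_\alpha(\pi^+).
\]
If both are equalities, then \eqref{eq:keys} gives $P^+\prec\pi^+$. This comparison is decided at edge $i+1$, so $R\prec\pi^+$ as well. In all cases, $\key(R)<\key(\pi^+)$.

Now consider the moment when $\pi^+$ is selected. Among the prefixes of $Q$ with more than $i$ edges, let $R$ be the shortest one whose last state $x$ has not been expanded with a pair at most $(c(R),R)$. Such a prefix exists because goals are not expanded. The state $x$ has been offered a pair at most $(c(R),R)$. If $R$ has $i+1$ edges, the offer came from $\pi_i$. Otherwise it came from the preceding state of $Q$, by the choice of $R$ and \eqref{eq:extend}. Thus $x$ is open with key at most $\key(R)<\key(\pi^+)$, which contradicts the selection of $\pi^+$.
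\end{proof}

With integer costs and a solvable start, each state is expanded with at most $\alpha C^*+1$ different $g$-values. Counting re-expansions therefore multiplies the bound by at most this factor. The theorem does not bound the time spent on updating labels.

\subsection{No such bound without reopening}

\begin{proposition}[Exponential gaps without reopening]\label{prop:noreopen}
Fix $\alpha>1$ and consider weighted \astar{} without reopening. For every online strategy $\tau$ and every $n\geq1$, there is a directed domain with $b=3$ and $d_\alpha=O(n)$ on which $W_\tau\geq2^n$, while \FIFO{} or \LIFO{} expands at most five states from every start.
\end{proposition}

\begin{proof}
Let $Z$ be a complete binary tree of depth $n$, directed away from its root $r$. Add states $s,a,a',x,y$ and a goal $G$. Assign increments $\Delta$ to the edges as follows:
\[
\begin{gathered}
 \Delta(s,a)=\Delta(s,a')=0,\qquad \Delta(s,r)=2,\qquad
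 \Delta(a,x)=-3,\qquad \Delta(a',x)=-1,\\
 \Delta(x,y)=4,\qquad \Delta(y,G)=0,\qquad
 \Delta(z,x)=-5\quad(z\in Z).
\end{gathered}
\]
The edges of $Z$ have $\Delta=0$, and there are no other edges. Let $h(v)$ be $5/(\alpha-1)$ times the largest number of edges on a path from $v$ to $G$, and set
\[
 c(u,v)=\alpha\bigl(h(u)-h(v)\bigr)+\Delta(u,v).
\]
On every edge $(\alpha-1)(h(u)-h(v))\geq5$, so $c(u,v)\geq h(u)-h(v)>0$. The heuristic is thus consistent, $d_\alpha=O(n)$, and $f_\alpha$ changes by $\Delta$ along each edge. We measure $f_\alpha$ relative to its value at the start.

From any start other than $s$, at most the start, $x$, and $y$ are expanded. From $s$, the states $a$ and $a'$ are tied. If $a$ is selected first, then $y$ receives value $1$, and only $s,a,x,a',y$ are expanded. One of \FIFO{} and \LIFO{} makes this choice. If $a'$ is selected first, then $x$ is closed at value $-1$ and $y$ receives value $3$. All $2^{n+1}-1$ states of $Z$ have value $2$ and are expanded before $y$.

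Exchanging the costs of $(a,x)$ and $(a',x)$ gives a second domain that looks identical after the expansion of $s$. On one of the two domains, $\tau$ makes the costly choice with probability at least $1/2$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Tie-breaking in \astar{}.}
\citet{asai2017} evaluate standard and depth-based strategies experimentally, with an emphasis on zero-cost actions, which our model excludes. The rule of \citet{correa2018} is optimal on each instance but is not online. \citet{fukunaga2026} proves that low-$h$ minimizes the remaining expansions in unit-cost search once it reaches a region where the heuristic is perfect. Our bounds require no exact heuristic values, but they compare worst cases over starts rather than individual runs.

\paragraph{Optimal efficiency.}
Proposition~\ref{prop:opt} and Lemma~\ref{lem:weighted} restate arguments of \citet{dechter1985}. \citet{helmert2008} obtain lower bounds for planning domains by counting compulsory states. Theorem~\ref{thm:lex} gives a converse: with positive costs and a consistent heuristic, such a count, maximized over starts, determines the worst case of \LEX{} up to a factor $bd$. \citet{holte2010} shows that a more accurate heuristic can increase the expansion count, and Corollary~\ref{cor:growth} bounds this effect in the worst case. \citet{haeupler2025} prove instance optimality for versions of Dijkstra's algorithm with positive costs. Their setting has no heuristic, and so no final plateau to search.

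\paragraph{Path orders and off-path subtrees.}
The order used by \LEX{} is not new. It is the order in which an iteration of IDA$^*$ visits paths \citep{korf1985}, and \citet{li1986} break ties by path numbers to control anomalies in parallel branch-and-bound. Splitting a tree search into a solution path and off-path subtrees is also classical \citep{huyn1980}. It appears in the analysis of backtracking through refutations of wrong choices \citep{hulubei2005}, and it resembles the reduction of search to decision. \citet{asai2026} uses off-path excursions to prove expected-case lower bounds for greedy search with noisy heuristics. To our knowledge, the bounds on graph search in terms of compulsory sets of other starts, and the resulting separation of tie-breakers, have not appeared before.

\paragraph{High-water marks and reopening.}
The quantity $\mu$ is the minimax value of \citet{dechter1985}. Its counterpart in greedy search is the high-water mark \citep{wilt2014,heusner2017}. \citet{likhachev2003} show that weighted \astar{} with a consistent heuristic keeps its suboptimality bound without reopening, and \citet{hansen2007} observe that limiting re-expansions can increase the number of distinct expanded states. Section~\ref{sec:weighted} shows that reopening also decides whether an online tie-breaker can have a worst case close to that of the best tie-breaker on every domain.

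\section{Discussion and Conclusions}\label{sec:conclusion}

With positive costs and a consistent heuristic, the compulsory sets of a domain bound the entire search, provided that ties are broken suitably. The bound is linear in $M$ for lexicographic path order and quadratic for low-$h$. For the other six standard strategies, no bound polynomial in $M$, $b$, and $d$ exists. To improve on quadratic growth, an online strategy must use discarded duplicates. Above unit weight, a linear bound on distinct expansions holds with reopening and is impossible for online strategies without it.

Several questions remain. Theorem~\ref{thm:online} leaves a logarithmic gap for randomized strategies, and does not exclude that randomization removes the factor $d$ when $M$ is exponential in $d$. We have not determined the best dependence on $b$. Our guarantees concern the worst start state, and we have not evaluated \LEX{} experimentally. It would be useful to know whether the information in equal-cost duplicates also reduces expansions on typical benchmark instances.

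\end{document}
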